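# Inexact Search Directions in the SDP: The Cost of Tracing the Central Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Shida and Shindoh showed that a predictor-corrector method for the SDP (semidefinite program) keeps its iteration bound under inexact directions. We determine, up to a factor $O(\log n)$, how many accesses to the constraints such a method needs in total. We consider $n\times n$ SDPs with the feasible initial point $(I,I)$. We count orthogonal projections onto the constraint subspace, and do not charge for other computation or for memory.

Let $0<\epsilon\le 1/16$. Every randomized algorithm that traces a fixed Frobenius norm neighborhood of the central trajectory from the parameter $1$ down to $\epsilon$ needs $\Omega(\min\{n^{5/4}/\sqrt\epsilon,\ n^2\})$ projections in the worst case. A randomized implementation of the Kojima-Shida-Shindoh method attains this bound within a factor $O(\log n)$. If we only ask to reduce the duality gap by the factor $\epsilon$, the complexity is $\min\{n/\sqrt\epsilon,\ n^2\}$, again within a factor $O(\log n)$.

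**Key words** Semidefinite Programming, Interior-Point Methods, Inexact Computation, Oracle Complexity, Lower Bound

## 1. Introduction.

A search direction for an SDP with data matrices $A_1,\ldots,A_m$ is determined by a linear system whose $m\times m$ coefficient matrix $B$ is usually dense. Kojima-Shida-Shindoh [10] proposed to avoid solving this system exactly. Their proposal has three parts:

- a family of *admissible directions*, which satisfy the feasibility equations exactly and the centrality equation approximately,
- a predictor-corrector method, called the *KSS algorithm* below, which retains the $O(\sqrt n\log(1/\epsilon))$ iteration bound from a feasible point with such directions,
- a least squares projection that restores feasibility after an iterative solver has stopped [10, Section 7].

The projection involves only the fixed Gram matrix $B'=(A_i\bullet A_j)$, which is often sparse. The proposal thus replaces each expensive solve by many cheap operations. The iteration bound does not tell us how many. We ask for the smallest total number of these operations, allowing any solver, any preconditioner built from the information obtained so far, and any reuse of information between iterations.

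We normalize the initial point to $(I,I)$ and count projections onto the span of the $A_i$. An algorithm *traces* if it covers the central trajectory down to the parameter $\epsilon$ within the Frobenius norm neighborhood. The KSS algorithm does so with each of its Cholesky-based step lengths. An algorithm *solves* if it returns a feasible pair whose gap is at most $\epsilon$ times the initial gap. Table 1 shows our results.

Table 1: Worst-case numbers of projections for $\epsilon\le1/16$ and large $n$. Each entry is to be capped at $n^2$.

| Task | Lower bound (randomized algorithms) | Upper bound |
|---|---|---|
| Tracing | $\Omega(n^{5/4}/\sqrt\epsilon)$ | $O(n^{5/4}\log n/\sqrt\epsilon)$, randomized KSS algorithm |
| Solving | $\Omega(n/\sqrt\epsilon)$ | $O(n\log n/\sqrt\epsilon)$, deterministic |

For $\epsilon\ge n^{-3/2}$, staying near the trajectory therefore costs a factor $n^{1/4}$, up to logarithms, however the directions are computed. For $\epsilon\le n^{-3/2}$, tracing is in the worst case as expensive as reading out the entire constraint subspace, up to a constant factor. The lower bounds also hold for products with the constraint map and its adjoint, even when $B'=I$.

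The analyses of inexact methods in [10, 23] count outer iterations. Combining [10] with the usual condition number estimate for the conjugate gradient method gives about $n^{5/2}/\epsilon$ projections. The preconditioners in [19, 22] exploit additional structure near a solution. For solving, the best earlier bound that we know in this setting comes from Renegar's first-order method [15]. It is proportional to the diameter of a level set divided by $\epsilon$, which is $O(n/\epsilon)$ here, apart from logarithms. Sharp or nearly sharp matrix-vector bounds are known for a single linear system [2, 6] and for matrix games [9, 12]. We know of none for tracing the central trajectory of an SDP.

Several of our tools come from earlier work.

- The lower bounds use the hidden random matrix method; see [2, 6].
- One component of the hard instance is a planar linear program. It is in the spirit of the polygons of Todd-Ye [18] and the repeated constraints of Deza-Nematollahi-Terlaky [7].
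- Preconditioning by a regularized sketch is standard [1]. Sketches have been applied to individual interior-point systems [3, 4], and Vladu [21] maintains a preconditioner along a trajectory. Here two sketches, taken once, serve all iterations, and one of them estimates a skew-symmetric part of the system.
- We decouple the iterates from the sketches by the random rounding device of Saks-Zhou [16].
- Our solving algorithm alternates between making progress and learning the operator, as the algorithm of [9] does in another geometry.

Section 2 collects basic facts, and Section 3 states the model and the two theorems. Section 4 proves the lower bounds. Section 5 gives the implementation of the KSS algorithm, and Section 6 proves its key lemma. Section 7 gives the solving algorithm.

## 2. Preliminaries.

### 2.1 Symbols and Notation.

We write $\mathcal S$ for the space of $n\times n$ symmetric matrices with the inner product $A\bullet B=\operatorname{tr}A^TB$. We identify it isometrically with $R^p$, where $p=n(n+1)/2$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or spectral norm, the Frobenius norm and the nuclear norm. The pseudoinverse of $A$ is $A^\dagger$, and $A[J,J']$ is a submatrix.

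For $b=0,1,\ldots$, the set $J_b$ consists of those indices of the matrix at hand that lie in $[2^b,2^{b+1})$. We write $J_{\le b}$ and $J_{<b}$ for the corresponding unions.

We fix $\gamma,\kappa\in(0,1)$. Implied constants depend only on them, and $n$ is assumed to exceed such a constant.

### 2.2 The SDP and Its Central Trajectory.

Let $\mathcal L=\operatorname{span}\{A_1,\ldots,A_m\}$. Let $P$ and $P^\perp$ be the orthogonal projectors onto $\mathcal L$ and $\mathcal L^\perp$. We consider the pair

$$\begin{array}{lll}\mathcal P:&\text{minimize }\operatorname{tr}X&\text{subject to }X\in I+\mathcal L,\ X\succeq O,\\ \mathcal D:&\text{minimize }\operatorname{tr}Y&\text{subject to }Y\in I+\mathcal L^\perp,\ Y\succeq O.\end{array}$$

This is the pair in [10] with $A_0=-I$ and $a_i=\operatorname{tr}A_i$. Any SDP with a known central point takes this form after a congruence and a scaling. In that case $P$ refers to the new coordinates. Feasible $X$ and $Y$ satisfy

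$$X\bullet Y=\operatorname{tr}X+\operatorname{tr}Y-n.\tag{1}$$

The central point $X(\theta)$ minimizes $\phi_\theta(X)=\operatorname{tr}X/\theta-\log\det X$ over the positive definite matrices in $I+\mathcal L$. Its dual partner is $Y(\theta)=\theta X(\theta)^{-1}$. The neighborhood $\mathcal N(\gamma,\theta)$ consists of the positive definite feasible pairs with $\|X^{1/2}YX^{1/2}-\theta I\|_F\le\gamma\theta$.

**Lemma 2.1.** *Let $g=\gamma^2/(2(1-\gamma))$. If $(X,Y)\in\mathcal N(\gamma,\theta)$, then $\phi_\theta(X)\le\phi_\theta(X')+g$ for every positive definite $X'\in I+\mathcal L$.*

*Proof:* Since $Y-I\in\mathcal L^\perp$, the function $\phi_\theta(X')$ differs by a constant from $\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $X'Y/\theta$. This sum is nonnegative, and it is at most $g$ at $X'=X$. ∎

For positive definite $X$ and $X+D$, define the *remainder* $\psi=X^{-1}\bullet D-\log\det(X+D)+\log\det X$ and the *local norm* $\rho=\|X^{-1/2}DX^{-1/2}\|_F$. Self-concordance [13, Section 4.1] gives

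$$\psi\ge\rho-\log(1+\rho)\ge\max\{0,\ \rho/2-1\},\qquad \psi\le\rho^2\ \text{ if }\rho\le1/2.\tag{2}$$

### 2.3 Admissible Directions.

At $(X,Y)\in\mathcal N(\gamma,\theta)$, put

$$\mathcal HZ=(X^{-1}ZY+YZX^{-1})/2,\qquad R=\beta\theta X^{-1}-Y.$$

Here $\beta=0$ in a predictor step and $\beta=1$ in a corrector step. We take $\chi(n)=\kappa\sqrt n$ in [10]. Then $(dX,dY)\in\mathcal L\times\mathcal L^\perp$ is admissible if

$$\|X^{1/2}(dY+\mathcal H\,dX-R)X^{1/2}\|_F\le\kappa(\gamma+(1-\beta)\sqrt n)\theta.\tag{3}$$

The KSS algorithm [10, Algorithm 5.1] alternates the two steps. We use two of its properties. Both hold for arbitrary admissible directions and for each of the step lengths ${}^\ell\alpha_p$, ${}^\ell\alpha_c$ $(\ell=1,2,3)$ defined there.

- **(K1)** The parameters satisfy $\theta^{i+1}\le(1-\delta/\sqrt n)\theta^i$ for a constant $\delta>0$ [10, Theorem 5.2 (iv)].
- **(K2)** All iterates lie in their neighborhoods. The $i$th predictor segment contains a point of $\mathcal N(\gamma,\theta)$ for each positive $\theta\in[\theta^{i+1},\theta^i]$ [10, Sections 4.1 and 5].

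### 2.4 Gaussian Matrices.

In the first three facts, $G$ is a $k\times l$ matrix of independent standard normal entries, and $k\ge l$.

- **(G1)** Except with probability $2e^{-s^2/2}$, all singular values of $G$ are within $\sqrt l+s$ of $\sqrt k$ [5].
- **(G2)** If $k\ge l+2$, then $\mathbb E\|G^\dagger\|_F^2=l/(k-l-1)$ [8].
- **(G3)** There is an absolute constant $c_0>0$ with the following property. If $k=l$, the $h$th smallest singular value of $G$ is at most $c_0h/\sqrt k$ with probability at most $e^{-h^2}$ ([17]; see [14, Theorem 1.2]).
- **(G4)** Let $\Omega$ be $p\times k$ with independent $N(0,1/k)$ entries. Let $U$ be fixed with $\|U\|\le1$ and $\|U\|_F^2\le s$, where $1\le s\le k$. Except with probability $e^{-s}$, we have $\|U^T(\Omega\Omega^T-I)U\|\le C_0\sqrt{s/k}$. Here $C_0\ge1$ is absolute [11].

## 3. Counting Projections.

An algorithm receives $n$, $\epsilon$ and $\dim\mathcal L$. It learns about $\mathcal L$ only by choosing matrices $Z$ adaptively and receiving $PZ$. All other computation is exact and free, including the solution of convex programs formed from known data. A randomized algorithm must succeed with probability at least $2/3$ for each $\mathcal L$.

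The algorithm *traces* if its output specifies a point of $\mathcal N(\gamma,\theta)$ for every $\theta\in[\epsilon,1]$. It *solves* if it outputs a feasible pair with $X\bullet Y\le n\epsilon$. Since $p$ projections determine $\mathcal L$, they suffice for either task.

**Theorem 3.1.** *Let $0<\epsilon\le1/16$.*

*(i) Every randomized tracing algorithm needs $\Omega(\min\{n^{5/4}/\sqrt\epsilon,\ n^2\})$ projections in the worst case.*

*(ii) The KSS algorithm, started at $(I,I)$, has a randomized implementation that traces with $O(\min\{n^{5/4}\log n/\sqrt\epsilon,\ n^2\})$ projections.*

**Theorem 3.2.** *Let $0<\epsilon\le1/16$.*

*(i) Every randomized solving algorithm needs $\Omega(\min\{n/\sqrt\epsilon,\ n^2\})$ projections in the worst case.*

*(ii) A deterministic algorithm solves with $O(\min\{n\log n/\sqrt\epsilon,\ n^2\})$ projections. Its output lies in $\mathcal N(\gamma,\epsilon/2)$.*

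**Remark 3.3.** Let $\mathcal AZ=(A_i\bullet Z)_{i=1}^m$. Then $P=\mathcal A^*(B')^{-1}\mathcal A$ and $B=\mathcal A\mathcal H\mathcal A^*$. The lower bounds also hold if we count products with $\mathcal A$ and $\mathcal A^*$, even under the promise $B'=I$.

To see this, let $A_1,\ldots,A_m$ be a uniformly random orthonormal basis of $\mathcal L$, and reveal the isometry $\mathcal A^*:R^m\to\mathcal L$ only as needed. To answer $\mathcal AZ$, compute $PZ$ and give its unrevealed component a uniformly random unrevealed preimage of the same length. To answer $\mathcal A^*y$, map the unrevealed component of $y$ along a uniformly random unrevealed direction of $\mathcal L$, obtained by projecting a Gaussian matrix. Each product is thus simulated by one projection.

## 4. Lower Bounds.

### 4.1 A Hidden Subspace.

Write vectors of $R^{2d}$ as $z=(z^+,z^-)$ with $z^\pm\in R^d$. For an integer $j$ with $|j|\le d/4-2$, let $\mathbb P_j$ be the law of

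$$\mathcal M=\{z:\ G_+z^++G_-z^-=0\},$$

where $G_+$ and $G_-$ are independent $(d-j)\times d$ standard Gaussian matrices. Thus $\mathcal M$ is a uniformly random subspace of dimension $d+j$.

**Lemma 4.1.** *Suppose that a randomized procedure makes $t$ adaptive projections onto $\mathcal M$. Suppose that an event determined by its answers has probability at least $1/2$ under $\mathbb P_j$ and at most $\eta$ under $\mathbb P_{j'}$, where $j'\ne j$. Then*

$$t\ge\min\left\{\frac d2,\ \frac{d\log(1/(4\eta))}{4(j-j')^2}\right\}.$$

*Proof:* Assume that $t\le d/2$, and fix the random seed. The projector is known on the span of the earlier queries and answers. We may therefore assume that each query $u$ is a unit vector orthogonal to that span.

By induction and rotation invariance, the following holds after $s$ queries. The span has dimension $2s$, and the part of $\mathcal M$ orthogonal to it is conditionally uniform of dimension $d+j-s$. The next answer is $bu+\sqrt{b(1-b)}\,u'$. Here $u'$ is a uniform unit vector orthogonal to $u$ and to the span, and $b$ is an independent $\mathrm{Beta}((d-s+j)/2,(d-s-j)/2)$ variable.

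Only the law of $b$ depends on $j$. These laws form an exponential family in $j$. Up to a constant, its log normalizer is

$$\log\Gamma((d-s+j)/2)+\log\Gamma((d-s-j)/2).$$

Both arguments are at least $d/8+1$, and $(\log\Gamma)''(x)\le1/(x-1)$. The second derivative in $j$ is therefore at most $4/d$, and each answer contributes at most $2(j-j')^2/d$ to the relative entropy. The chain rule, averaging over the seed, and data processing give

$$2t(j-j')^2/d\ge\tfrac12\log(1/\eta)-\log2.\qquad∎$$

Both hard instances contain two diagonal blocks, labeled $+$ and $-$. In each block we distinguish $r$ coordinates and $q$ further coordinates, where $rq\ge d$. The map $\iota_\pm$ writes a vector of $R^d$, divided by $\sqrt2$, into $d$ fixed entries of the corresponding $r\times q$ off-diagonal part and into their transposed positions. Then $\iota z=\iota_+z^++\iota_-z^-$ is an isometry. We take

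$$\mathcal L=\mathcal L_0+\{\iota z+E(F^Tz^+):\ z\in\mathcal M\}.\tag{4}$$

Here the subspace $\mathcal L_0$, the $d\times M$ matrix $F$ and the linear map $E:R^M\to\mathcal S$ are fixed. The range of $\iota$ will be orthogonal to $\mathcal L_0$ and to the range of $E$. In particular, $\iota^*X\in\mathcal M$ for every feasible $X$. All matrices in $\mathcal L$ vanish on unused coordinates.

We can simulate $t$ projections onto $\mathcal L$ by $t+M$ projections onto $\mathcal M$. First project $(f,0)$ for each column $f$ of $F$, and let $\mathcal M_1$ be the span of the results. We have $F^Tz^+=0$ on $\mathcal M_2=\mathcal M\cap\mathcal M_1^\perp$. Hence $\mathcal L$ is the orthogonal sum of a known subspace and $\iota\mathcal M_2$.

### 4.2 Proof of Theorem 3.2 (i).

Let

$$q=\lfloor n/4\rfloor,\quad r=\min\{\lfloor\epsilon^{-1/2}\rfloor,q\},\quad d=\lfloor rq/3200\rfloor,\quad\tau=\frac1{10\sqrt{2rd}}.$$

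Each block has order $n_1=r+q\ge n/4$, and $I_\pm$ denote their identity matrices. Let $\mathcal L_0$ be spanned by $I_-$ and by all traceless symmetric matrices $\operatorname{diag}(D_1,D_2)$ in block $+$, where $D_1$ and $D_2$ have orders $r$ and $q$. In (4), take $M=1$, $F=e_1$ and $E(c)=-\tau cI_+$.

Block $-$ of a feasible $X$ has the form $\lambda I_-+\iota_-z^-$, and

$$\operatorname{tr}X=n-n_1+n_1(\lambda-\tau z_1^+).$$

The matrix $\iota_-z^-$ has symmetric spectrum and rank at most $2r$, so $\lambda\ge\|z^-\|/\sqrt{2r}$. Consequently $\operatorname{tr}X<n-n_1$ implies

$$z_1^+>10\sqrt d\,\|z^-\|.\tag{5}$$

Under $\mathbb P_1$, the kernel of $G_+$ is a uniform line. With probability at least $0.9$, it contains a unit vector $v$ with $v_1\ge1/(10\sqrt d)$. Choose $s$ with $\tau sv_1=8\epsilon$, and put $Z=s\iota_+v$. The matrix $|Z|=(Z^2)^{1/2}$ is block diagonal, and

$$\operatorname{tr}|Z|\le s\sqrt{2r}\le1600\,\epsilon rd\le n_1/2\le(1-8\epsilon)n_1.$$

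Choose $\lambda'\ge0$ so that $Z+|Z|+\lambda'I_+$ has trace $(1-8\epsilon)n_1$. Using this matrix as block $+$ and $O$ as block $-$ gives a feasible $X'$ with $\operatorname{tr}X'\le n-n_1-2n\epsilon$.

A correct output satisfies $\operatorname{tr}X-\operatorname{tr}X'=(X-X')\bullet Y\le n\epsilon$. Hence $z=\iota^*X$ satisfies (5). Simulate a solving algorithm that uses $t$ projections, and finally project $\iota^*X$ onto $\mathcal M$. Under $\mathbb P_1$, the last answer satisfies (5) with probability at least $1/2$.

Now run the same procedure, with the same input and the same limit on projections, under $\mathbb P_{-2}$. Every $z\in\mathcal M$ satisfies $z^+=-G_+^\dagger G_-z^-$. Thus $|z_1^+|\le\|w\|\|z^-\|$ with $w=(G_+^\dagger G_-)^Te_1$. By (G2) and rotation invariance, $\mathbb E\|w\|^2=d$. So the last answer satisfies (5) with probability at most $1/100$. Lemma 4.1 yields

$$t+2=\Omega(d)=\Omega(\min\{n/\sqrt\epsilon,\ n^2\}).\qquad∎$$

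### 4.3 Proof of Theorem 3.1 (i).

The preceding instance forces an algorithm to find one vector of $\mathcal M$ with a small second half. We now force it to find order $\sqrt n$ independent such vectors. The next lemma supplies a "clock", which presents a different right hand side at each of $M$ parameter values.

**Lemma 4.2.** *Let $M$ and $\nu$ be positive integers. There are a subspace $\mathcal L_c$ of diagonal matrices of order $\nu(100M^2+M)$, numbers $\theta_1,\ldots,\theta_M\in[\epsilon,4\epsilon]$, and a linear map $E_c$ from $R^M$ to diagonal matrices with the following property. For all $i$ and $c$, the central trajectory of $\mathcal L_c$ satisfies*

$$X(\theta_i)^{-1}\bullet E_c(c)=c_i,\qquad\|X(\theta_i)^{-1}E_c(c)\|_F\le13\|c\|/\sqrt\nu.$$

*Proof:* First let $\nu=1$. Put $b=100M^2$ and $\xi_l=1+l/M$. Consider the linear program of minimizing $y$ subject to

$$x_l\equiv y-2\xi_l\xi+\xi_l^2\ge0\quad(l=1,\ldots,M)$$

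and to $b$ copies of $\xi\ge0$. A strictly feasible $(\xi,y)$ is central with parameter $\mu$ exactly when

$$\sum_l1/x_l=1/\mu,\qquad\sum_l2\xi_l/x_l=b/\xi.$$

Set $\xi=\xi_i$ and $y=\xi_i^2+\eta$, so that $x_l=\eta+(\xi_i-\xi_l)^2$. A unique $\eta>0$ solves the second equation. The first equation then defines $\mu_i$. Since all $\xi_l\in[1,2]$, we have $2\le b\mu_i\le8$.

Let $\Xi_{il}$ be the value of $1/x_l$ at this $i$th point. The row sums of $\Xi$ lie in $[b/8,b/2]$. For $l\ne i$ we have $\Xi_{il}\le M^2/(i-l)^2$, so the off-diagonal row and column sums are at most $b/25$. The smallest singular value of $\Xi$ is therefore at least $b/8-2b/25\ge b/25$.

The central trajectory exists at one parameter, hence at all positive parameters. Let $S(\mu)$ be its diagonal slack matrix, and put $\mu^0=2/(b\epsilon)$. Multiplication by $S(\mu^0)^{-1}$ maps the affine space of slack matrices onto a space $I+\mathcal L_c$. By centrality at $\mu^0$, the trace on this space equals $y/\mu^0$ plus a constant. Hence

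$$X(\mu/\mu^0)=S(\mu^0)^{-1}S(\mu).$$

Take $\theta_i=\mu_i/\mu^0$ and $E_c(c)=S(\mu^0)^{-1}\operatorname{diag}(\Xi^{-1}c,0)$. Then $X(\theta_i)^{-1}E_c(c)$ has trace $c_i$ and Frobenius norm at most $(b/2)(25/b)\|c\|$.

For general $\nu$, take the direct sum of $\nu$ copies and use $E_c/\nu$ in each. ∎

**The instance.** Put $a=20(g+3)$ and $\nu=\lceil(39a)^2\rceil$. A constant $\Lambda\ge216a$ will be chosen at the end. Define

$$q=\lfloor n/6\rfloor,\quad M=\left\lfloor\sqrt{q/(101\nu)}\right\rfloor,\quad j=16M,\quad r=\min\left\{\lfloor\sqrt{j/\epsilon}\rfloor,\lfloor q/2\rfloor\right\},$$

$$K=q/(2r),\qquad d=\lfloor rq/(2\Lambda)\rfloor,\qquad\sigma=\sqrt{j/d}.$$

Then $K\ge1$, $d=\Theta(\min\{n^{5/4}/\sqrt\epsilon,n^2\})$ and $M^2=o(d)$. From $r^2\epsilon\le j$ we also get

$$\epsilon/K\le\sigma^2/\Lambda.\tag{6}$$

The blocks $+$ and $-$ have order $r+2q$, and $\iota_\pm$ use their first $r$ and next $q$ coordinates. Let $\mathcal L_+$ be spanned by $\operatorname{diag}(KI_r,O_q,-I_q)$. Its positive definite feasible matrices have the form

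$$\operatorname{diag}(xI_r,I_q,sI_q),\qquad x=1+K(1-s)\le2K.$$

Centrality means $\theta/s=1/2+\theta/(2x)$. For $\theta\le1/4$ this gives $s\le1/2$, and hence $x\ge K/2$.

Let $\mathcal L_-$ be the orthogonal complement of $\mathcal L_+$ among diagonal matrices. Its central point is $\theta\operatorname{diag}(xI_r,I_q,sI_q)^{-1}$, with the same central values of $x$ and $s$.

Take $\mathcal L_0=\mathcal L_+\oplus\mathcal L_-\oplus\mathcal L_c$, which uses at most $6q\le n$ coordinates. Let $X_i$ be the central point of $\mathcal L_0$ at $\theta_i$. Let $\pi$ be the orthogonal projector onto $\{c:\operatorname{tr}E_c(c)=0\}$, and let $F_0$ consist of the first $M$ columns of $I_d$. We define $\mathcal L$ by (4) with

$$F=F_0\pi,\qquad E=\frac a{\sigma\sqrt K}E_c.$$

The columns $f_i$ of $F$ satisfy $\|f_i\|\le1$ and $\sum_i\|f_i\|^2\ge M-1$.

Under $\mathbb P_j$, let $\Pi$ be the orthogonal projector onto $\ker G_+$. Put $v_i=\Pi f_i$ and $w_i=-(G_+^\dagger G_-)^Tf_i$. Then

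$$f_i^Tz^+=v_i^Tz^++w_i^Tz^-\quad\text{for every }z\in\mathcal M.\tag{7}$$

**Lemma 4.3.** *With $\mathbb P_j$-probability at least $5/6$, we have $\|\Pi F\|\le3\sigma$, and there is a set $\mathcal I$ of at least $M/2$ indices with $\|v_i\|\ge\sigma/5$ and $\|w_i\|\le9/\sigma$.*

*Proof:* Let $G$ be a $d\times M$ standard Gaussian matrix. The singular values of $\Pi F_0$ are distributed as those of the first $j$ rows of $G(G^TG)^{-1/2}$. Apply (G1) with $s=\sqrt M$ to $G$ and to its first $j$ rows. Except with probability $4e^{-M/2}$, all these singular values lie in $[\sigma/3,3\sigma]$. All but two indices have $\|f_i\|^2\ge1/2$, and hence $\|v_i\|\ge\sigma/5$.

By (G2), $\mathbb E\|w_i\|^2\le(d-j)/(j-1)\le2/\sigma^2$. With probability at least $0.9$ we have $\sum_i\|w_i\|^2\le20M/\sigma^2$. In that case fewer than $M/4$ indices have $\|w_i\|>9/\sigma$. ∎

**Lemma 4.4.** *Assume the event of Lemma 4.3. If $i\in\mathcal I$ and $(X,Y)\in\mathcal N(\gamma,\theta_i)$, then $z=\iota^*X/\sqrt K$ satisfies*

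$$\|z^+\|\le12a,\qquad\|z^-\|\le216a^2\sigma^2/\Lambda,\qquad v_i^Tz^+\ge\sigma/a.$$

*Proof:* Every feasible matrix has the form

$$X=X_i+D_0+\sqrt K\,\iota z+(a/\sigma)E_c(F^Tz^+),\qquad D_0\in\mathcal L_0,\ z\in\mathcal M.$$

The gradient $I/\theta_i-X_i^{-1}$ is diagonal and orthogonal to $\mathcal L_0$. Also, $E_c(F^Tz^+)$ is traceless. Lemma 4.2 therefore gives

$$\phi_{\theta_i}(X)-\phi_{\theta_i}(X_i)=-(a/\sigma)f_i^Tz^++\psi_++\psi_-+\psi_c,\tag{8}$$

where $\psi_+,\psi_-,\psi_c$ are the remainders at $X_i$ in the three blocks.

First try $D_0=O$ and $z=(v_i/(4\|v_i\|),0)$. The squared local norm is at most $1/8$ in block $+$. In the clock block it is at most $1/16$, because $\|F^Tz^+\|\le3\sigma/4$ and $13/\sqrt\nu\le1/(3a)$. So the trial point is positive definite. By (2), the value of (8) there is at most $-a/20+1/4$. Lemma 2.1 now shows that (8) is at most $-2$ at the given $X$.

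We next bound the remainders at the given $X$. Let $Z$ be the $r\times q$ off-diagonal part of its block $+$, and let $x\le2K$ be the first diagonal entry of that block. The diagonal part has a nonnegative remainder, so

$$\psi_+\ge-\log\det(I-ZZ^T/x)\ge\|Z\|_F^2/x\ge\|z^+\|^2/4.$$

Let $\rho$ be the local norm of $X-X_i$ in block $-$. There the first $r$ diagonal entries of $X_i$ are at most $2\theta_i/K$, and the next $q$ equal $\theta_i$. By $\theta_i\le4\epsilon$ and (6),

$$\rho\ge\frac{K\|z^-\|}{6\epsilon}\ge\frac{\Lambda\|z^-\|}{6\sigma^2}.$$

It follows that $(a/\sigma)w_i^Tz^-\le54a\rho/\Lambda\le\rho/4$. Substituting (7), $\psi_-\ge\rho/2-1$ and $\psi_c\ge0$ into (8), we obtain

$$\tfrac14\|z^+\|^2+\tfrac14\rho+1\le(a/\sigma)v_i^Tz^+\le3a\|z^+\|.$$

This implies $\|z^+\|\le12a$, $\rho\le36a^2$ and $v_i^Tz^+\ge\sigma/a$. The bound on $z^-$ follows from the bound on $\rho$. ∎

We can now finish the proof. Simulate a tracing algorithm that uses $t$ projections. Form the vectors $z_i=\iota^*X/\sqrt K$ from its outputs at $\theta_1,\ldots,\theta_M$, and project them onto $\mathcal M$. This takes $t+2M$ projections onto $\mathcal M$.

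With $\mathbb P_j$-probability at least $1/2$, the algorithm succeeds and the event of Lemma 4.3 holds. In that case, let $Z^\pm$ have the columns $z_i^\pm$ $(i\in\mathcal I)$. Lemma 4.4 gives

$$3\sigma\|Z^+\|_*\ge\sum_{i\in\mathcal I}v_i^Tz_i^+\ge\frac{M\sigma}{2a},\qquad\|Z^+\|_F\le12a\sqrt M.$$

Singular values below $1/(12a)$ contribute at most $M/(12a)$ to $\|Z^+\|_*$. By the Cauchy-Schwarz inequality, at least $2h$ singular values are $1/(12a)$ or larger, where

$$h=\left\lfloor M/(2(12a)^4)\right\rfloor.$$

At most $h$ singular values of $Z^-$ exceed $\|Z^-\|_F/\sqrt h$. Intersecting the corresponding right singular subspaces, we find an $h$-dimensional subspace of $\operatorname{span}\{z_i\}$ on which

$$\|z^-\|\le12a\sqrt{\frac Mh}\cdot\frac{216a^2\sigma^2}{\Lambda}\,\|z^+\|\le\frac{C_1h}{\Lambda d}\|z^+\|.$$

Here $C_1$ depends only on $\gamma$, because $\sigma^2=16M/d$ and $M/h\le4(12a)^4$.

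Choose $\Lambda=\max\{216a,3C_1/c_0\}$. Consider the event that the span of the answers contains an $h$-dimensional subspace on which $\|z^-\|\le c_0h\|z^+\|/(3d)$. We have shown that it has $\mathbb P_j$-probability at least $1/2$.

Under $\mathbb P_0$, the matrices $G_\pm$ are square. The event implies either that $\|G_-\|>3\sqrt d$, or that the $h$th smallest singular value of $G_+$ is at most $c_0h/\sqrt d$. By (G1) and (G3), its probability is at most $2e^{-d/2}+e^{-h^2}\le2e^{-h^2}$. Lemma 4.1 gives

$$t+2M\ge\min\left\{\frac d2,\ \frac{d(h^2-\log8)}{4j^2}\right\}=\Omega(d).$$

Since $M=o(d)$, Theorem 3.1 (i) follows. ∎

## 5. The Predictor-Corrector Algorithm with Two Sketches.

If the first bound in Theorem 3.1 (ii) exceeds $p$, we project a basis of $\mathcal S$ and use exact directions. We may therefore assume that $\epsilon\ge n^{-2}$. The exact direction solves

$$dY+\mathcal H\,dX=R,\qquad(dX,dY)\in\mathcal L\times\mathcal L^\perp.\tag{9}$$

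**Algorithm 5.1.**

Step 0: Let $k=\lceil n^{5/4}\log n/\sqrt\epsilon\rceil$. Draw independent $p\times k$ matrices $\Omega_1,\Omega_2$ as in (G4), and compute $P\Omega_1,P\Omega_2$. Start the KSS algorithm at $(I,I)$.

Step 1: Approximate the solution of the current system (9) within $n^{-12}$ in the Frobenius norm, using Lemma 5.2 below.

Step 2: Round each of its $2p$ coordinates to a grid of mesh $n^{-9}$ with a fresh uniform random shift.

Step 3: Project the rounded pair onto $\mathcal L\times\mathcal L^\perp$. Move along the result with the step length ${}^3\alpha_p$ or ${}^3\alpha_c$.

Step 4: Stop if $\theta\le\epsilon$. Otherwise switch between predictor and corrector, and go to Step 1. ∎

Step 3 restores feasibility by least squares, as proposed in [10]. The following lemma is proved in Section 6.

**Lemma 5.2.** *Let $k\ge n$. Let $\mathcal H$ be a positive definite operator on $\mathcal S$ chosen independently of $\Omega_1,\Omega_2$, and put $\Sigma=\operatorname{tr}\mathcal H+\operatorname{tr}\mathcal H^{-1}$. Except with probability $n^{-2}$, the following holds for every $R$ and $\eta\in(0,1)$. Given the $\Omega_i$ and $P\Omega_i$, we can solve (9) within $\eta\|R\|_F$ using*

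$$O\big((1+\Sigma/k)\log n\,\log(\Sigma/\eta)\big)$$

*further projections.*

*Proof of Theorem 3.1 (ii):* At a point of $\mathcal N(\gamma,\theta)$ with $\theta\le1$, we have $Y\succeq(1-\gamma)\theta X^{-1}$. By (1), we also have $\operatorname{tr}X+\operatorname{tr}Y\le3n$. Since $Z\bullet\mathcal HZ=\operatorname{tr}(ZX^{-1}ZY)$,

$$(1-\gamma)\theta\operatorname{tr}(ZX^{-1}ZX^{-1})\le Z\bullet\mathcal HZ\le\frac{\operatorname{tr}(ZYZY)}{(1-\gamma)\theta}.$$

The operator $Z\mapsto YZY$ on $\mathcal S$ has trace at most $(\operatorname{tr}Y)^2$, and similarly for $X$. Hence

$$\Sigma\le\frac{9n^2}{(1-\gamma)\theta},\qquad\|R\|_F=O(n).\tag{10}$$

Consider a *reference run* in which Step 1 returns the exact solution. After Steps 2 and 3, each component of the direction has error at most $n^{-8}$. The left side of (3) is then at most

$$\|X\|(1+\|\mathcal H\|)n^{-8}=O(n^{-3})\le\kappa\gamma\theta.$$

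Thus all directions are admissible, and the reference run traces by (K2). By (K1), it uses $O(\sqrt n\log n)$ directions, and the sum of $1/\theta$ over them is $O(\sqrt n/\epsilon)$.

The reference run depends only on $\mathcal L$ and the shifts, so its operators are independent of the sketches. With probability $1-o(1)$, Lemma 5.2 applies to all of them. Each exact coordinate lies within $n^{-12}$ of a rounding threshold with probability $2n^{-3}$. With probability $1-o(1)$, this happens nowhere in the run. On these two events, induction shows that Algorithm 5.1 generates exactly the iterates of the reference run.

By (10), the total number of projections is

$$2k+O(\log^2n)\left(\sqrt n\log n+\frac{n^{5/2}}{\epsilon k}\right)=O\left(\frac{n^{5/4}\log n}{\sqrt\epsilon}\right).$$

We abort any run that exceeds this budget. ∎

## 6. Proof of Lemma 5.2.

We turn (9) into a strongly monotone linear equation. The first sketch supplies a norm for it. The second sketch approximates its skew-symmetric part in that norm, and this part can then be inverted without projections.

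Regard all operators as $p\times p$ matrices, and define

$$A=P\mathcal H^{1/2}+P^\perp\mathcal H^{-1/2},\qquad C=\mathcal H^{1/2}+\mathcal H^{-1/2}.$$

With $dX=\mathcal H^{-1/2}u$ and $dY=R-\mathcal H^{1/2}u$, the system (9) becomes $Au=PR$. A product with $A$ costs one projection, and the matrices $\Omega_i^TA$ are known. We have $\|A\|_F^2\le\Sigma$ and $\|C\|_F^2\le2\Sigma$. Since $C-A=P^\perp\mathcal H^{1/2}+P\mathcal H^{-1/2}$, we also have

$$(Cu)^TAu=\|u\|^2+\|Au\|^2.\tag{11}$$

Put $\lambda=1+4C_0^2\Sigma/k$ and $Q=A^T\Omega_1\Omega_1^TA+\lambda I$. Apply (G4) to $U=A(A^TA+\lambda I)^{-1/2}$ with $s=k/(4C_0^2)$. Except with probability $n^{-3}$,

$$\tfrac12(A^TA+\lambda I)\preceq Q\preceq\tfrac32(A^TA+\lambda I).\tag{12}$$

We condition on an $\Omega_1$ that satisfies (12). By simultaneous diagonalization, choose a known matrix $T$ with

$$T^TQT=I,\qquad(CT)^TCT=\operatorname{diag}(c_1,\ldots,c_p),\quad c_1\ge\cdots\ge c_p.$$

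From (12) and $Q\succeq\lambda I$, we obtain

$$\|AT\|^2\le2,\qquad\|AT\|_F^2\le k,\qquad\sum_ic_i\le k.\tag{13}$$

Let $\mathcal B=(CT)^TAT$ and $\mu=2/(3\lambda)$. By (11) and (12), the symmetric part $\mathcal B_s=T^T(I+A^TA)T$ satisfies $\mu I\preceq\mathcal B_s\preceq2I$.

**Lemma 6.1.** *Without further projections we can form a skew-symmetric matrix $\tilde{\mathcal B}$ such that $\|\mathcal B-\tilde{\mathcal B}\|=O(\log n)$, except with probability $O(n^{-3}\log n)$.*

*Proof:* The matrix $\hat{\mathcal B}=(CT)^T\Omega_2\Omega_2^TAT$ is known. Its error may be large above the diagonal, so we use only its lower block triangle.

Fix $b$, and put $k_b=\min\{2^{b+1},k\}$. Let $U_1$ consist of the columns $J_b$ of $CT$, and let $U_2$ consist of the columns $J_{\le b}$ of $AT$. By (13), $\|U_1\|^2=c_{2^b}\le k/2^b$. The matrix

$$U=\frac1{\sqrt2}\left[\sqrt{\frac{k_b}{2k}}\,U_1,\ \ \frac1{\sqrt2}U_2\right]$$

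therefore satisfies $\|U\|\le1$ and $\|U\|_F^2\le k_b$. Apply (G4) with $s=\max\{k_b,3\log n\}$, and take the off-diagonal block. Except with probability $n^{-3}$,

$$\|(\hat{\mathcal B}-\mathcal B)[J_b,J_{\le b}]\|\le4C_0\sqrt{s/k_b}=O(\sqrt{\log n}).$$

For a matrix $V$, let $V_L$ consist of its strictly lower blocks and half of its diagonal blocks. Put $\Phi(V)=V_L-V_L^T$. The linear map $\Phi$ fixes every skew-symmetric matrix, and

$$\|\Phi(V)\|\le2\Big(\sum_b\|V[J_b,J_{\le b}]\|^2\Big)^{1/2}.$$

Take $\tilde{\mathcal B}=\Phi(\hat{\mathcal B})$. Then

$$\mathcal B-\tilde{\mathcal B}=\mathcal B_s-\Phi(\mathcal B_s)+\Phi(\mathcal B-\hat{\mathcal B}).$$

There are $O(\log n)$ values of $b$, so the assertion follows. ∎

Let $\mathcal G=\mathcal B-\tilde{\mathcal B}$. Let $L=O(\log n)$, $L\ge1$, be the bound on $\|\mathcal G\|$ from Lemma 6.1, and put $\alpha=1/(2L)$. We solve $\mathcal Bv=f\equiv(CT)^TPR$ by Tseng's splitting [20], starting from $v=0$:

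$$v'=(I+\alpha\tilde{\mathcal B})^{-1}(v-\alpha\mathcal Gv+\alpha f),\qquad v''=v'-\alpha\mathcal G(v'-v).$$

The next iterate is $v''$, and each iteration costs two projections. The errors $e,e',e''$ of $v,v',v''$ satisfy $e''-e=-\alpha\mathcal Be'$ and $\|e''-e'\|\le\|e-e'\|/2$. Hence

$$\begin{aligned}\|e''\|^2&=\|e\|^2+2(e''-e)^Te'+\|e''-e'\|^2-\|e-e'\|^2\\&\le\|e\|^2-2\alpha\mu\|e'\|^2-\tfrac34\|e-e'\|^2\\&\le(1-\alpha\mu)\|e\|^2.\end{aligned}$$

Finally put $u=Tv$. The norms of $T^{\pm1}$ and $\mathcal H^{\pm1}$ are polynomially bounded in $\Sigma$, and the exact solution has $\|u\|\le\|\mathcal H^{-1/2}R\|_F$. Therefore $O(\lambda L\log(\Sigma/\eta))$ iterations give the required accuracy. The failure events do not depend on $R$ or $\eta$, and their total probability is at most $n^{-2}$. ∎

## 7. An Algorithm That Does Not Trace.

We prove Theorem 3.2 (ii). As before, we may assume that $\epsilon\ge n^{-2}$. Put

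$$\theta=\epsilon/2,\qquad N=n(1+\theta)/\sqrt\theta,\qquad W^0=I/\sqrt\theta,\qquad W_*=X(\theta)/\sqrt\theta.$$

Then $W_*-W^0\in\mathcal L$ and $W_*^{-1}-W^0\in\mathcal L^\perp$. The convex set

$$\mathcal W=\{W\succ O:\ \operatorname{tr}(W+W^{-1})\le N\}$$

contains $I$, and it contains $W_*$ by (1). We measure the error by the convex function

$$\Delta(W)=W\bullet W_*^{-1}+W^{-1}\bullet W_*-2n=-(W-W_*)\bullet(W^{-1}-W_*^{-1}).$$

It is nonnegative, vanishes only at $W_*$, and satisfies $\Delta(I)\le N$.

To *record* a matrix $Z$ means to compute $PZ$ and to add both matrices to a subspace $\mathcal K$. Thus $\mathcal K$ is the orthogonal sum of the known spaces $\mathcal K\cap\mathcal L$ and $\mathcal K\cap\mathcal L^\perp$. We record $I$ first. In this section, $\Pi$ denotes the orthogonal projector onto $\mathcal K^\perp$.

**Lemma 7.1.** *Let $W$ minimize $W^0\bullet W+\frac12\|\Pi W\|_F^2-\log\det W$ over the positive definite matrices in $W^0+(\mathcal K\cap\mathcal L)+\mathcal K^\perp$. Put $Z=\Pi W$. Then $W\in\mathcal W$, and*

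$$Z\bullet(W_*+W_*^{-1})=\Delta(W)+\|Z\|_F^2.\tag{14}$$

*Proof:* The minimizer exists because $W^0$ is feasible and the sublevel sets are compact. Feasibility and optimality give

$$W-Z-W^0\in\mathcal K\cap\mathcal L,\qquad W^{-1}-Z-W^0\in\mathcal K\cap\mathcal L^\perp.$$

Hence $(W-W^0)\bullet(W^{-1}-W^0)=\|Z\|_F^2\ge0$, which says that $W\in\mathcal W$. We also have

$$(W-Z-W_*)\bullet(W^{-1}-Z-W_*^{-1})=0.$$

Expanding this identity and using $Z\bullet W=Z\bullet W^{-1}=\|Z\|_F^2$ gives (14). ∎

The program in Lemma 7.1 involves only known data. We solve it repeatedly, record $Z$ each time, and sum (14). Additional records keep certain blocks of the sum small in the spectral norm.

The next algorithm improves a given $\bar W\in\mathcal W$. For each $V\in\{\bar W,\bar W^{-1}\}$, fix an orthonormal eigenbasis in which the eigenvalues decrease. For a matrix $S$ written in that basis, put $S_b=S[J_{\le b},J_b]$.

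**Algorithm 7.2.**

Step 0: Record $\bar W+\bar W^{-1}$. Let $k=\lceil6N\rceil$, $S=O$ and $t=1$. No singular triple is frozen.

Step 1: Compute $W_t$ and $Z_t$ by Lemma 7.1. If $Z_t=O$, return $W_t$, which equals $W_*$. Otherwise record $U_t=Z_t/\|Z_t\|_F$ and add it to $S$.

Step 2: For each $V$ and $b$, repeat the following as long as $S_b$ minus its frozen terms has a singular triple $(s,x,y)$ with $s\ge2^{b/2}$. *Freeze* the term $sxy^T$. Record the matrices that represent the coordinates of the linear maps $U\mapsto x^TU_b$ and $U\mapsto U_by$ on $\mathcal S$.

Step 3: If $t<k$, increase $t$ by one and go to Step 1. Otherwise return the average of $W_1,\ldots,W_k$ with weights proportional to $1/\|Z_t\|_F$. ∎

**Lemma 7.3.** *Algorithm 7.2 uses at most $7k+1$ projections. It returns $W'\in\mathcal W$ with $\Delta(W')\le\Delta(\bar W)/4$.*

*Proof:* The $U_t$ are orthonormal, so $\|S\|_F^2\le k$. Each $U_t$ is orthogonal to all earlier records. Hence frozen triples remain singular triples of $S_b$, with mutually orthogonal left vectors and mutually orthogonal right vectors. The unfrozen part grows by at most $1$ in norm in Step 1. Therefore

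$$\|S_b\|\le2^{b/2}+1\le2\cdot2^{b/2}.\tag{15}$$

Freezing a triple costs at most $3\cdot2^b\le3s^2$ records. For each $V$, these costs sum to at most $3\sum_b\|S_b\|_F^2\le3k$. This proves the bound on projections.

For the error bound, we may assume that the algorithm ends in Step 3. Put

$$H=\bar W^{-1/2}W_*\bar W^{-1/2},\qquad T=\bar W^{1/2}H^{1/2},\qquad D=H^{1/2}-H^{-1/2}.$$

Then

$$W_*-\bar W=TD\bar W^{1/2},\qquad\|T\|_F^2=\operatorname{tr}W_*,\qquad\|D\|_F^2=\Delta(\bar W).\tag{16}$$

Work in the eigenbasis of $\bar W$, with eigenvalues $v_1\ge\cdots\ge v_n$. By (16), the columns $J_b$ of $W_*-\bar W$ have nuclear norm at most $\|T\|_F\|D[\,\cdot\,,J_b]\|_F\sqrt{v_{2^b}}$. The inner product of two symmetric matrices is the sum over $b$ of their inner products on $J_{\le b}\times J_b$ and on $J_{<b}\times J_b$. Using (15), the Cauchy-Schwarz inequality and $\sum_b2^bv_{2^b}\le2\operatorname{tr}\bar W$, we get

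$$S\bullet(W_*-\bar W)\le2\|T\|_F\sum_b\|S_b\|\sqrt{v_{2^b}}\,\|D[\,\cdot\,,J_b]\|_F\le4\sqrt{2\operatorname{tr}W_*\operatorname{tr}\bar W\,\Delta(\bar W)}.$$

The same estimate holds for $W_*^{-1}$ and $\bar W^{-1}$, with the same value $\Delta(\bar W)$.

Put $s_1=\sum_t\Delta(W_t)/\|Z_t\|_F$ and $s_2=\sum_t\|Z_t\|_F$. We add the two estimates, and use (14) and $S\bullet(\bar W+\bar W^{-1})=0$. Since $\bar W,W_*\in\mathcal W$, the Cauchy-Schwarz inequality gives

$$s_1+s_2\le4N\sqrt{2\Delta(\bar W)}.$$

Convexity now gives $W'\in\mathcal W$ and

$$\Delta(W')\le\frac{s_1}{\sum_t\|Z_t\|_F^{-1}}\le\frac{s_1s_2}{k^2}\le\frac{8N^2}{k^2}\Delta(\bar W)\le\frac14\Delta(\bar W).\qquad∎$$

*Proof of Theorem 3.2 (ii):* Start from $\bar W=I$, and apply Algorithm 7.2 $\lceil\log_4(9N^5/\gamma^2)\rceil=O(\log n)$ times. This takes $O(N\log n)$ projections and gives $\sqrt{\Delta(\bar W)}\le\gamma/(3N^2)$. By (16) and its counterpart for the inverses,

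$$\|\bar W^{\pm1}-W_*^{\pm1}\|_F\le\gamma/(3N).$$

We output

$$X=I+P(\sqrt\theta\,\bar W-I),\qquad Y=I+P^\perp(\sqrt\theta\,\bar W^{-1}-I).$$

Projections do not increase Frobenius distances, and $\|W_*^{\pm1}\|\le N$. Hence both matrices

$$D_1=W_*^{-1/2}XW_*^{-1/2}/\sqrt\theta-I,\qquad D_2=W_*^{1/2}YW_*^{1/2}/\sqrt\theta-I$$

have Frobenius norm at most $\gamma/3$. In particular, $X$ and $Y$ are positive definite.

The matrix $XY/\theta$ is similar to the symmetric matrix $(I+D_1)^{1/2}(I+D_2)(I+D_1)^{1/2}$. The latter is within $\gamma/3+(4/3)(\gamma/3)\le\gamma$ of $I$ in the Frobenius norm. Thus $(X,Y)\in\mathcal N(\gamma,\theta)$, and $X\bullet Y\le2n\theta=n\epsilon$. ∎

## 8. Concluding Remarks.

The instances of Section 4.3 have $m=\dim\mathcal L_0+d+j=\Theta(d)$ constraints. By Remark 3.3, tracing them takes $\Omega(m)$ products with $\mathcal A$ and $\mathcal A^*$. On these instances, no computation of admissible directions from such products improves by more than a constant factor on reading out all $m$ data matrices.

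The lower bounds are proved for SDPs with a perfectly centered feasible start. They therefore apply to any larger class that contains these problems with the same access to the data, including the monotone semidefinite linear complementarity problems of [10]. They do not cover methods that inspect the entries of the $A_i$ directly. Theorem 3.1 (i) also depends on the Frobenius norm neighborhood; for wider neighborhoods we have only the bound for solving.

The upper bounds are proved for the SDP with the feasible start $(I,I)$. They control accesses to the constraints, and they make no claim about running time or storage. Since storage was a main reason for inexact computation in [10], it would be useful to know how the two complexities change when only $O(n^2)$ numbers may be stored.

## References

[1] H. Avron, K.L. Clarkson, and D.P. Woodruff. Faster kernel ridge regression using sketching and preconditioning. *SIAM J. on Matrix Analysis and Applications, Vol.38*, 2017.

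[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *Conference on Learning Theory*, 2020.

[3] A. Chowdhury, G. Dexter, P. London, H. Avron, and P. Drineas. Faster randomized interior point methods for tall/wide linear programs. arXiv:2209.08722, 2022.

[4] Y.-C. Chu, L.-R. Santos, and M. Udell. Randomized Nyström preconditioned interior point-proximal method of multipliers. arXiv:2404.14524, 2024.

[5] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces, Vol.1*, 2001.

[6] M. Dereziński, E.N. Epperly, and R.A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[7] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. *Mathematical Programming, Vol.113*, 2008.

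[8] N. Halko, P.G. Martinsson, and J.A. Tropp. Finding structure with randomness. *SIAM Review, Vol.53*, 2011.

[9] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[10] M. Kojima, M. Shida, and S. Shindoh. Search directions in the SDP and the monotone SDLCP: generalization and inexact computation. Research Report B-327, Tokyo Institute of Technology, March 1997.

[11] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli, Vol.23*, 2017.

[12] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. *Conference on Learning Theory*, 2025.

[13] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] H.H. Nguyen. Random matrices: overcrowding estimates for the spectrum. arXiv:1709.06682, 2017.

[15] J. Renegar. Efficient first-order methods for linear programming and semidefinite programming. arXiv:1409.5832, 2014.

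[16] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. of Computer and System Sciences, Vol.58*, 1999.

[17] S.J. Szarek. Condition numbers of random matrices. *J. of Complexity, Vol.7*, 1991.

[18] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research, Vol.62*, 1996.

[19] K.C. Toh and M. Kojima. Solving some large scale semidefinite programs via the conjugate residual method. *SIAM J. on Optimization, Vol.12*, 2002.

[20] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. on Control and Optimization, Vol.38*, 2000.

[21] A. Vladu. Interior point methods with a gradient oracle. arXiv:2304.04550, 2023.

[22] R.Y. Zhang and J. Lavaei. Modified interior-point method for large-and-sparse low-rank semidefinite programs. arXiv:1703.10973, 2017.

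[23] G. Zhou and K.C. Toh. Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming. *Mathematical Programming, Vol.99*, 2004.
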